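# The Best Reward-Free Bound on the Bias Span of Average Reward MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies $H_{\max}$, the largest span of optimal bias that the transitions of an average reward Markov Decision Process (AMDP) allow over all rewards in $[0,1]$. The diameter $D$ and the mixing time $t_{mix}$ give two incomparable upper bounds on it. We show that $H_{\max}$ is within a factor $2$ of a meeting time between a leader who follows a fixed policy and a follower who acts freely.

We then determine how well it can be computed. Let $C=\sum_{s'}\max_{s,a}P(s'|s,a)\le|\mathcal S|$ be the concentrability coefficient. We give a polynomial-time $O(\sqrt C)$-approximation, and prove that a $C^{1/2-\varepsilon}$-approximation is impossible in polynomial time under the Exponential Time Hypothesis. Even when $D,t_{mix}\le 2q$, it is hard to distinguish $H_{\max}\le q^{\varepsilon}$ from $H_{\max}\ge q^{1-\varepsilon}$. The difficulty is purely computational: $\widetilde O(|\mathcal S|^2|\mathcal A|H_{\max})$ samples from a generative model determine $H_{\max}$ up to a constant factor.

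## 1 Introduction

The span $H$ of the optimal bias is the basic complexity parameter of a weakly communicating AMDP. Wang, Wang and Yang (2022) reduce an AMDP to a discounted MDP with horizon of order $H/\varepsilon$, given an upper bound on $H$. They also compare two such bounds that do not involve the reward:
$$H\le D,\qquad H\le 8t_{mix}.$$
The first is due to Bartlett and Tewari (2009), and the second is their own. They show that neither $D$ nor $t_{mix}$ controls the other.

So neither bound is the best one, which suggests a question. *What is the least upper bound on $H$ that depends only on the transitions, and can one find it?* This bound is the supremum $H_{\max}$ of the span over all rewards. It is the number the reduction needs when one discount factor has to serve every task in an environment.

We first describe $H_{\max}$ without reference to rewards. A leader follows a stationary policy, a follower starts elsewhere and acts freely, and the two must stop with the same distribution. If the leader stops at once, the cost is at most $D$. If the follower copies the leader's policy, the cost is $O(t_{mix})$. We show that the optimal cost, in the worst case over policies and starting states, is $H_{\max}$ up to a factor $2$.

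Our main results concern computation. Both $D$ and the span for a given reward are computable in polynomial time. For $H_{\max}$, the best polynomial-time approximation ratio has exponent exactly $1/2$ in the concentrability coefficient $C$, assuming the Exponential Time Hypothesis (ETH). For estimation the roles are reversed: $H$ cannot be estimated from a bounded number of samples, whereas $H_{\max}$ can. Table 1 collects the results.

**Table 1: Results on the bias span**

| Quantity | Task | Result | Source |
|---|---|---|---|
| $H$ | Estimation | No bound in $\lvert\mathcal S\rvert,\lvert\mathcal A\rvert,H$ | Tuynman et al. (2024) |
| $H_{\max}$ | Description | At most $\min\{D,8t_{mix}\}$ | Bartlett and Tewari (2009), Wang et al. (2022) |
| $H_{\max}$ | Description | Between $t_{meet}/2$ and $t_{meet}$ | **this work** |
| $H_{\max}$ | Approximation | Ratio $O(\sqrt C)$ | **this work** |
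| $H_{\max}$ | Hardness (ETH) | Ratio $C^{1/2-\varepsilon}$ | **this work** |
| $H_{\max}$ | Estimation | $\widetilde O(\lvert\mathcal S\rvert^2\lvert\mathcal A\rvert H_{\max})$ samples | **this work** |

### 1.1 Related works

The minimax sample complexity in terms of $H$ was settled by Zurek and Chen (2024, 2026a). Zurek and Chen (2026b) place two further parameters between $H$ and the uniform mixing time. We know of no earlier study of the approximability of $H_{\max}$.

The closest structural result is qualitative. Akian, Gaubert and Hochart (2015) show that the optimality equation is solvable for all rewards exactly when the reward-free Bellman operator has only constant fixed points. Our description is a quantitative form of this for MDPs.

For a single Markov chain, mixing is known to be described by stopping rules and by hitting times of large sets (Aldous 1982; Lovász and Winkler 1998; Oliveira 2012; Peres and Sousi 2015). Our meeting time is a controlled version of shift-coupling (Aldous and Thorisson 1993). We analyze it with the exit frequencies of Lovász and Winkler.

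Tsitsiklis (2007) proved that checking the unichain condition is NP-hard. This makes $t_{mix}$ hard to compute, but says nothing about $H_{\max}$, which is finite in every weakly communicating MDP.

Our lower bound borrows several ideas:

- false claims about a polynomial stay false under random evaluation (Lund et al. 1992);
- the row-versus-column test (Polishchuk and Spielman 1994);
- checking constraints by divisibility (Ben-Sasson and Sudan 2008);
- reductions of size $2^{\widetilde O(\sqrt n)}$ (Aaronson et al. 2014).

Lemma 12 follows the interpolation method of Arora and Sudan (2003) and the treatment of ruled surfaces in Guth and Katz (2015). It also uses an orientation bound on the spectral radius, as in Hayes (2006). We prove the version we need in full.

### 1.2 Approach

Let $\mathcal Mh(s)=\max_aP_{s,a}h$. Up to a factor $2$, the possible bias functions are the functions with $\|\mathcal Mh-h\|_\infty\le1$. Linear programming duality turns their largest span into the meeting time.

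The upper level set $X$ of such a function is hard to reach, and some policy spends much of its time there. The algorithm cannot find $X$. However, for any given distribution, it can cover most of *every* hard-to-reach set at once. It does so for one global distribution and for each transition distribution. One of these covers certifies an $\Omega(1/\sqrt C)$ fraction of $H_{\max}$.

In the hard MDP, a state is a claim "$F(a,b)=c$" about a bivariate polynomial that should encode a satisfying assignment. An action extends the claim to a row or a column, and the next state is a random point of this extension. If such an $F$ exists, true claims can stay true while false claims rarely become true, so the span is large. Conversely, a large span yields a sparse set crossed by many curves, from which we recover $F$.

## 2 Setting

**Average reward MDP.** The state set $\mathcal S$ is finite with $|\mathcal S|\ge2$, and $P_{s,a}=P(\cdot|s,a)$. Action sets may depend on the state, since actions can be repeated. For a reward $r:\mathcal S\times\mathcal A\to[0,1]$, the optimality equation is
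$$\rho+h(s)=\max_a\{r(s,a)+P_{s,a}h\}.\tag{1}$$
In a weakly communicating MDP, the gain and bias of a Blackwell-optimal policy solve (1) (Puterman 1994). For rational data such a policy can be found in polynomial time (Grand-Clément and Petrik 2023). With $sp(h)=\max h-\min h$, define
$$H_{\max}:=\sup\{sp(h):(\rho,h)\text{ solves (1) for some reward }r\}.$$

**Transition parameters.** Let $\tau_B\ge0$ be the hitting time of $B\subseteq\mathcal S$, and put
$$\tau(B):=\max_s\min_\pi\mathbb E^\pi_s[\tau_B],\qquad D:=\max_z\tau(\{z\}).$$
The mixing time $t_{mix}$ is the least $t\ge 1$ at which every deterministic stationary policy, from every state, is within total variation $1/4$ of its unique invariant distribution.

Let $\omega(s'):=\max_{s,a}P(s'|s,a)$ and $C:=\sum_{s'}\omega(s')\in[1,|\mathcal S|]$. This is the one-step concentrability coefficient of Munos (2003) for the best reference distribution.

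**Meeting time.** A leader starts at $s^+$ and follows a deterministic stationary policy $\pi$. A follower starts at $s^-$ and may use any policy. They use randomized stopping times $\sigma^+,\sigma^-$, and their final states must have the same distribution. Define
$$t_{meet}:=\max_{s^+,s^-,\pi}\ \inf\ \big(\mathbb E\sigma^++\mathbb E\sigma^-\big),$$
where the infimum is over the follower's policy and both stopping times.

**Hitting time of large sets.** Let $\mathrm{occ}_T(B)$ be the largest expected fraction of $T$ steps spent in $B$, over all initial states and policies. Define
$$t_{hit}:=\sup_{B\ne\emptyset,\ T\ge1}\mathrm{occ}_T(B)\min\{T,\tau(B)\}.$$

**Computation.** The input is the table of rational transition probabilities. An $\alpha$-approximation returns $\widehat H$ with $\widehat H\le H_{\max}\le\alpha\widehat H$.

We use the following standard consequence of ETH and the sparsification lemma (Impagliazzo, Paturi and Zane 2001). Satisfiability of CNF formulas with $n$ variables, at most three literals per clause and at most three occurrences per variable cannot be decided in time $2^{o(n)}$.

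## 3 Main results

**Theorem 1 (Main Result - Characterization).** *In a weakly communicating MDP, $H_{\max}$ is finite and*
$$\tfrac12t_{meet}\le H_{\max}\le t_{meet},\qquad \tfrac18t_{meet}\le t_{hit}\le2H_{\max}.$$
*Moreover, for some $B\subseteq\mathcal S$, every solution of (1) with reward $\mathbf 1_B$ has span at least $H_{\max}/16$.*

By the last statement, the choice among solutions of (1) affects $H_{\max}$ only by a constant factor.

The algorithm searches for such a set $B$. Call $v$ a *barrier at $s^-$* if $v\ge0$, $v(s^-)=0$, and $P_{s,a}v\le v(s)+1$ for all $s,a$. These constraints are linear.

> **Algorithm 1: Approximating $H_{\max}$**
>
> 1. Solve (1) for the indicator reward of each single state. Let $H_1$ be the largest span found.
> 2. For each state $s^-$ and each $L\in\{1,2,4,\dots\}$ with $L\le8|\mathcal S|H_1$, compute $\mathrm{Cover}(s^-,L,\omega/C,\lceil\sqrt C\rceil)$. Also compute $\mathrm{Cover}(s^-,L,P_{s,a},16)$ for all $s,a$.
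> 3. Solve (1) for the indicator reward of each of these sets.
> 4. Output the largest span $\widehat H$ found in steps 1 and 3.
>
> **Subroutine** $\mathrm{Cover}(s^-,L,\mu,J)$. Start from $w=0$ and repeat the following. Maximize $\sum_{s:w(s)<L}\mu(s)v(s)$ over barriers $v\le L$ at $s^-$. If the maximum is at most $L/J$, return $\{w\ge L\}$. Otherwise add a maximizer to $w$.

**Theorem 2 (Main Result - Upper Bound).** *On a weakly communicating MDP, Algorithm 1 runs in polynomial time and*
$$\widehat H\le H_{\max}\le2^{15}\sqrt C\,\widehat H.$$

The exponent of $C$ cannot be improved.

**Theorem 3 (Main Result - Lower Bound).** *Assume ETH and fix $\varepsilon\in(0,1/3)$. Consider MDPs that satisfy, for some integer $q$,*
$$|\mathcal S|=2q^3,\qquad C\le2q^2,\qquad D\le2q,\qquad t_{mix}\le2q.$$
*No polynomial-time algorithm distinguishes $H_{\max}\le q^\varepsilon$ from $H_{\max}\ge q^{1-\varepsilon}$ on these MDPs. In particular, no polynomial-time algorithm achieves ratio $C^{1/2-\varepsilon}$ or $|\mathcal S|^{1/3-\varepsilon}$.*

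Thus one cannot efficiently tell whether the bounds by $D$ and $t_{mix}$ are nearly attained or are almost entirely slack. These instances have many actions, but the problem remains hard with two.

**Corollary 4.** *Assume ETH and fix $\varepsilon\in(0,1/2)$. On communicating MDPs with two actions, no polynomial-time algorithm achieves ratio $2^{(\log_2|\mathcal S|)^{1/2-\varepsilon}}$.*

Without a limit on computation, a constant factor is attainable from samples.

**Theorem 5 (Estimation).** *There is an algorithm that uses only a generative model of a weakly communicating MDP and has the following guarantee. With probability at least $1-\delta$, it stops after $\widetilde O(|\mathcal S|^2|\mathcal A|H_{\max}\ln\frac2\delta)$ samples and returns a number in $[H_{\max}/9,\,18H_{\max}]$.*

## 4 Analysis

This section derives Theorems 1–3 and Corollary 4 from lemmas whose full proofs are in Appendix A.

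**Additional notation.** The operator $\mathcal Mh(s):=\max_aP_{s,a}h$ is monotone, subadditive and positively homogeneous, and it commutes with adding constants. A policy attaining this maximum is *greedy* for $h$. We call $h$ *nearly harmonic* if $\|\mathcal Mh-h\|_\infty\le1$.

### 4.1 Characterization

**Lemma 6.** *In any MDP, $t_{meet}=\sup\{sp(h):h\text{ nearly harmonic}\}$. The supremum is at least $1$, and it is attained when finite.*

*Proof Idea.* The dual of the meeting problem asks for a subsolution lying below a supersolution. A nearly harmonic function fits between the two. See Appendix A.1.

**Lemma 7.** *Let $B\ne\emptyset$. Every solution of (1) with reward $\mathbf 1_B$ satisfies $sp(h)\ge\frac12\mathrm{occ}_T(B)\min\{T,\tau(B)\}$ for all $T\ge1$.*

**Lemma 8.** *Let $h$ be nearly harmonic with $\min h=0$ and $\max h=\lambda\ge8$, and let $X=\{h\ge\lambda/2\}$. Then $\tau(X)\ge\lambda/2$. Moreover, there are an integer $T\ge\lambda/4$ and a mixture $\nu$ of the distributions $P_{s,a}$ such that $\nu(X)\ge1/2$ and $\nu(B)\le\mathrm{occ}_T(B)$ for all $B$.*

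*Proof Idea.* Both lemmas follow by tracking $h$ along trajectories. See Appendix A.1.

*Proof of Theorem 1.* If $(\rho,h)$ solves (1), then $\rho-1\le\mathcal Mh-h\le\rho$. Evaluating at the extrema of $h$ gives $\rho\in[0,1]$, so $h$ is nearly harmonic. Conversely, if $h$ is nearly harmonic, then $(1/2,h/2)$ solves (1) for the reward $(1+h-\mathcal Mh)/2$. Lemma 6 now gives the first pair of inequalities.

Lemma 7 gives $t_{hit}\le2H_{\max}$. For the lower bound on $t_{hit}$, let $h$ be nearly harmonic with span $\lambda$. If $\lambda\ge8$, Lemma 8 gives $\mathrm{occ}_T(X)\min\{T,\tau(X)\}\ge\lambda/8$. If $\lambda<8$, a singleton with $T=1$ gives the value $1\ge\lambda/8$. Hence $t_{hit}\ge t_{meet}/8$.

For finiteness, note that $H_1\ge1/2$ by Lemma 7. If $\lambda\ge8$, some $z\in X$ has $\nu(z)\ge1/(2|\mathcal S|)$, and $\tau(\{z\})\ge\lambda/2$. Lemma 7 then gives $H_1\ge\lambda/(16|\mathcal S|)$. In all cases,
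$$t_{meet}\le16|\mathcal S|H_1<\infty.\tag{2}$$
Finally, take $\lambda=t_{meet}$ in the previous paragraph and apply Lemma 7 to the set found there. This proves the last statement. ∎

### 4.2 Upper bound

**Lemma 9.** *Let $\mu$ be a distribution. $\mathrm{Cover}(s^-,L,\mu,J)$ makes fewer than $2J$ updates. Its output $B$ satisfies $\tau(B)\ge L/(2J)$, and $\mu(\{v\ge L\}\setminus B)\le1/J$ for every barrier $v$ at $s^-$.*

*Proof Idea.* Each update raises a bounded potential. See Appendix A.1.

*Proof of Theorem 2.* The number $H_1$ has polynomial bit length. By Lemma 9, the algorithm therefore solves polynomially many problems of polynomial size. Also $\widehat H\le H_{\max}$ by definition.

Write $\lambda=t_{meet}\ge H_{\max}$. Since $\widehat H\ge1/2$, we may assume $\lambda\ge8$. Take a nearly harmonic $h$ with $\min h=h(s^-)=0$ and $\max h=\lambda$. It is a barrier at $s^-$. Let $X,T,\nu$ be as in Lemma 8. By (2), the algorithm tries some $L\in(\lambda/4,\lambda/2]$, and then $X\subseteq\{h\ge L\}$.

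Let $B_0$ be the cover for $\omega/C$. Lemma 9 gives
$$\tau(B_0)\ge\frac{\lambda}{16\sqrt C},\qquad\omega(X\setminus B_0)\le\sqrt C.$$
If $\nu(B_0)\ge1/4$, Lemma 7 gives $\widehat H\ge\lambda/(128\sqrt C)$, and we are done.

Otherwise $\nu(X\setminus B_0)\ge1/4$. Define
$$Y:=\Big\{s\in X\setminus B_0:\ \nu(s)\ge\frac{\omega(s)}{8\sqrt C}\Big\}.$$
The rest of $X\setminus B_0$ has $\nu$-mass at most $1/8$, so $\nu(Y)\ge1/8$. Since $\nu$ is a mixture of transition distributions, some $\mu=P_{s,a}$ has $\mu(Y)\ge1/8$.

The cover $B$ for this $\mu$ satisfies $\mu(Y\cap B)\ge1/16$ and $\tau(B)\ge\lambda/128$. Since $\omega\ge\mu$,
$$\nu(B)\ge\frac{\omega(Y\cap B)}{8\sqrt C}\ge\frac1{128\sqrt C}.$$
Lemma 7 gives $\widehat H\ge\lambda/(2^{15}\sqrt C)$. ∎

### 4.3 Lower bound

Fix a formula with $n$ variables, a prime $q$, and the field $\mathbb F=\mathbb F_q$. The degree bound $d=\Theta(\sqrt n)$ is set in Lemma 10.

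**Curves.** For a univariate polynomial $G$ of degree at most $d$, the set $\{(x,b,G(x)):x\in\mathbb F\}$ is a *row curve*, and $\{(a,y,G(y)):y\in\mathbb F\}$ is a *column curve*. Call $F\in\mathbb F[x,y]$ *low-degree* if its degree in each variable is at most $d$. Its rows and columns are the curves contained in its graph.

**Lemma 10.** *There is $d=\Theta(\sqrt n)$ with the following property. For every prime $q\ge200(d+1)$, one can mark certain curves as admissible, in time $q^{O(d)}$, so that:*

*(a) if the formula is satisfiable, some low-degree $F$ has all its rows and columns admissible;*

*(b) if some low-degree $F$ has at least $q/100$ admissible rows and at least $q/100$ admissible columns, the formula is satisfiable.*

**The MDP $M_0$.** The states are $\mathbb F^3\times\{\mathrm{row},\mathrm{col}\}$. There are two types of actions.

- *Curve actions.* At $(p,\mathrm{row})$, choose an admissible row curve through $p$. The next state is $(p',\mathrm{col})$, with $p'$ uniform on that curve. At $(p,\mathrm{col})$, the roles of rows and columns are exchanged.
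- *Jump actions.* At any state, choose $a,b\in\mathbb F$ and a label in $\{\mathrm{row},\mathrm{col}\}$. The next state has that label and the point $(a,b,c)$, with $c$ uniform in $\mathbb F$.

**Crossing graphs.** A *crossing graph over $X\subseteq\mathbb F^3$* is a graph whose vertices are curves, subject to two conditions. Each edge joins a row curve and a column curve that meet at a point of $X$, called its *crossing*. For each curve and each of its points, at most two edges of that curve have this point as their crossing.

Put $T=\lceil3\log_2q\rceil$ and $\lambda_0=8(50d)^6T^2$.

**Lemma 11.** *Suppose $M_0$ has a nearly harmonic function of span at least $\lambda_0$. Then there is a crossing graph of admissible curves, over a set $X$ with $|X|\le q^3/(50d)^6$, whose adjacency matrix has spectral radius greater than $q/2$.*

*Proof Idea.* Jumps force the upper level sets to be sparse. The greedy trajectory stays in them and produces many walks in the graph. See Appendix A.2.

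**Lemma 12.** *Suppose a crossing graph over a set $X$ with $|X|\le q^3/(50d)^6$ has spectral radius greater than $q/2$. Then some low-degree $F$ has at least $q/100$ rows and at least $q/100$ columns among the vertices.*

*Proof Idea.* We place $X$ on an algebraic surface. The truncated Taylor polynomial of this surface turns out to be the same at all crossings of a dense connected subgraph. See Appendix A.2.

**The hard MDP $M_1$.** Modify $M_0$ so that, with probability $1/q$, the next state is replaced by a uniformly random state. Every transition probability is then at most $1/q$, so $C\le2q^2$. Repeated jumps give $D\le2q$. Since $(1-1/q)^{2q}<1/4$, we also have $t_{mix}\le2q$.

*Proof of Theorem 3.* Let $n$ be large and $q\ge n^4$, so that $q\ge2\lambda_0$. By Lemma 6,
$$1/t_{meet}=\min_{sp(h)=1}\|\mathcal Mh-h\|_\infty.$$
Passing from $M_0$ to $M_1$ changes this minimum by at most $1/q$.

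Suppose the formula is satisfiable. Take $F$ from Lemma 10(a), and let $h$ indicate the states whose point lies on its graph. In $M_0$, such a state has $\mathcal Mh=1=h$. At any other state, each available curve differs from the corresponding row or column of $F$, so it meets the graph in at most $d$ points. A jump hits the graph with probability $1/q$. Hence $\|\mathcal Mh-h\|_\infty\le d/q$ in $M_0$, and $t_{meet}(M_1)\ge q/(d+1)$.

Suppose the formula is unsatisfiable. Lemmas 11, 12 and 10(b) give $t_{meet}(M_0)\le\lambda_0$. Hence $t_{meet}(M_1)\le2\lambda_0$.

By Theorem 1,
$$H_{\max}(M_1)=\begin{cases}\Omega(q/\sqrt n)&\text{if satisfiable},\\ O(n^3\log^2q)&\text{otherwise}.\end{cases}\tag{3}$$
Choose a prime $q\in[n^{4/\varepsilon},2n^{4/\varepsilon}]$. For large $n$, the first case is at least $q^{1-\varepsilon}$ and the second is at most $q^\varepsilon$. The construction takes time $q^{O(d)}=2^{O(\sqrt n\log n)}$, so a polynomial-time distinguisher would contradict ETH. Applying this with $\varepsilon/2$ in place of $\varepsilon$ excludes the two approximation ratios. ∎

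*Proof of Corollary 4.* Pad each action set of $M_1$ to size $2^\ell$, where $\ell=O(d\log q)$. Replace each choice by a binary tree of $\ell$ choices, the last of which triggers the transition. Call the result $M_2$.

A nearly harmonic function of $M_1$ extends to $M_2$: give each new node the maximum of $P_{s,a}h$ over the actions below it. Conversely, a nearly harmonic function of $M_2$ restricts to a function on the old states with $\|\mathcal Mh-h\|_\infty\le\ell$. Its other values are within $\ell$ of the interval spanned by this restriction. Thus
$$t_{meet}(M_1)\le t_{meet}(M_2)\le\ell\,(t_{meet}(M_1)+2).$$
Take $\log_2q=\Theta(n^{1/2-\varepsilon})$. Then $M_2$ has size $2^{O(n^{1-\varepsilon})}$. By (3), the gap is $q/\mathrm{poly}(n)$, which exceeds the stated ratio for large $n$. ∎

## 5 Relationship With Other Parameters

### 5.1 $H_{\max}$ can be much smaller than both $D$ and $t_{mix}$

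Stopping the leader at once shows $t_{meet}\le D$. If $h$ is nearly harmonic and $\pi$ is greedy for it, then
$$sp(h)\le sp(P_\pi^{t_{mix}}h)+2t_{mix}\le\tfrac12sp(h)+2t_{mix}.$$
Hence $H_{\max}\le t_{meet}\le\min\{D,4t_{mix}\}$.

There is no converse. On $\{0,1\}\times\{1,\dots,N\}$, let the action choose the first coordinate while the second is resampled uniformly. Then $D=N$ and $t_{mix}=\infty$. But the follower can copy the leader's first action, so $t_{meet}\le2$.

### 5.2 $H_{\max}$ is the worst-case discounted span

The reduction of Wang, Wang and Yang rests on a bound for the span of the optimal discounted value $V_\gamma^*$. The next lemma gives its worst case at every discount factor.

**Lemma 13.** *In any MDP, with $L=1/(1-\gamma)$,*
$$\tfrac13\min\{t_{meet},L\}\le\sup_r sp(V_\gamma^*)\le\min\{t_{meet},L\}.$$

*Proof.* Both $V_\gamma^*-\gamma\mathcal MV_\gamma^*$ and $(1-\gamma)\mathcal MV_\gamma^*$ take values in $[0,1]$. So $V_\gamma^*$ is nearly harmonic, and it takes values in $[0,L]$.

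Conversely, by scaling choose a nearly harmonic $h$ with minimum $0$ and maximum $\min\{t_{meet},L\}$. The reward $(1+h-\gamma\mathcal Mh)/3$ lies in $[0,1]$, and its optimal discounted value is $(h+L)/3$. ∎

### 5.3 $H_{\max}$ can be estimated

Write $\mathsf H^2(\mu,\mu')=1-\sum_s\sqrt{\mu(s)\mu'(s)}$.

**Lemma 14.** *Let $t=t_{meet}(P)<\infty$. If $\mathsf H^2(P_{s,a},P'_{s,a})\le\eta:=1/(4000t)$ for all $s,a$, then $t_{meet}(P')\le9t$.*

*Proof.* Under any policy, the two laws of a $k$-step trajectory have Hellinger affinity at least $(1-\eta)^k$, by induction on $k$. Their total variation distance is therefore at most $\sqrt{2k\eta}$.

Take $L=12t$. For every reward, Jensen's inequality shows that the optimal discounted values differ by at most
$$\sum_k\gamma^k\sqrt{2k\eta}\le L\sqrt{2L\eta}\le t.$$
Lemma 13 gives $\min\{t_{meet}(P'),12t\}\le3(t+2t)$. ∎

*Proof of Theorem 5.* For $K=1,2,4,\dots$, build an empirical kernel $\widehat P$. Use enough samples that, with probability at least $1-\delta/(2K)$, every row has $\mathsf H^2$-error at most $1/(36000K)$. It suffices to take $N=\widetilde O(K|\mathcal S|\ln\frac2\delta)$ samples per row. This follows from $\mathsf H^2\le\mathrm{KL}$ and the method-of-types bound
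$$\mathbb P\big(\mathrm{KL}(\widehat P_{s,a}\|P_{s,a})\ge\eta\big)\le(N+1)^{|\mathcal S|}e^{-N\eta}.$$

Compute $\hat t=t_{meet}(\widehat P)$ by solving the linear program (4) below for every $s^+,s^-,\pi$. Stop and return $\hat t$ if $\hat t\le K$.

Suppose all the error bounds hold, and let $t=t_{meet}(P)$. By Lemma 14, the algorithm stops at the latest when $K\ge9t$. When it stops, Lemma 14 applied to $\widehat P$ gives $t\le9\hat t\le9K$. The lemma then applies to $P$ as well, and gives $\hat t\le9t$. Theorem 1 finishes the proof. ∎

## 6 Conclusion

The best reward-free bound on the bias span is, up to a factor $2$, a meeting time that lies below both the diameter and a constant multiple of the mixing time. It can be estimated from samples, and under ETH its polynomial-time approximability has exponent exactly $1/2$ in $C$.

In terms of $|\mathcal S|$ alone, our results place the exponent between $1/3$ and $1/2$, and we have not closed this gap. We also leave open whether polynomial hardness follows from $\mathrm P\ne\mathrm{NP}$, and whether the sample size in Theorem 5 is optimal.

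## A Proofs of the lemmas

### A.1 Lemmas for the characterization and the upper bound

*Proof of Lemma 6.* Every function of span $1$ is nearly harmonic. A finite supremum is attained by compactness, after normalizing $\min h=0$.

Let $h$ be nearly harmonic. Let $s^+$ maximize it, let $s^-$ minimize it, and let $\pi$ be greedy. Suppose the two stopping times have finite means and common final distribution $\nu$. Optional stopping gives
$$h(s^+)-\mathbb E\sigma^+\le\nu h\le h(s^-)+\mathbb E\sigma^-.$$
Hence $sp(h)\le t_{meet}$.

For the converse, fix $s^+,s^-,\pi$. Minimize $\sum_s\alpha(s)+\sum_{s,a}\beta(s,a)$ over $\alpha,\beta,\nu\ge0$ subject to
$$\nu=\delta_{s^+}+\sum_s\alpha(s)(P_{s,\pi(s)}-\delta_s)=\delta_{s^-}+\sum_{s,a}\beta(s,a)(P_{s,a}-\delta_s).\tag{4}$$

A feasible point yields stopping rules of no greater cost. To see this, put $N(s)=\nu(s)+\sum_a\beta(s,a)$. At $s$, let the follower play $a$ with probability $\beta(s,a)/N(s)$ and stop otherwise. It also stops if $N(s)=0$.

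If $K$ is the resulting substochastic kernel, then $N=\delta_{s^-}+NK$. So the expected visit counts $\sum_k\delta_{s^-}K^k$ are at most $N$. The expected duration is therefore at most $\sum\beta$, and the final distribution is at most $\nu$. Both distributions have mass $1$, so they are equal. The leader is treated in the same way.

The dual program maximizes $u(s^+)-v(s^-)$ subject to
$$u\le P_\pi u+1,\qquad\mathcal Mv\le v+1,\qquad u\le v.$$
It is feasible, so the two programs have the same value in $[0,\infty]$.

Given a feasible pair $(u,v)$, let $h$ be the pointwise infimum of all $f\ge u$ with $\mathcal Mf\le f+1$. Then $u\le h\le v$, and $\mathcal Mh\le h+1$ by monotonicity. The function $h'=\max\{u,\mathcal Mh-1\}$ satisfies $u\le h'\le h$ and $\mathcal Mh'\le\mathcal Mh\le h'+1$. Therefore $h=h'$. Since $u\le\mathcal Mu+1\le\mathcal Mh+1$, it follows that $h\le\mathcal Mh+1$.

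Thus $h$ is nearly harmonic, and $sp(h)\ge u(s^+)-v(s^-)$. ∎

*Proof of Lemma 7.* Summing (1) along any policy gives $T\,\mathrm{occ}_T(B)\le T\rho+sp(h)$. If $\rho\le\mathrm{occ}_T(B)/2$, we are done.

Otherwise, follow a policy attaining the maximum in (1) until it hits $B$. No reward is collected before that time. So $\rho\,\mathbb E_s[\min\{\tau_B,k\}]\le sp(h)$ for all $s$ and $k$, and hence $sp(h)\ge\rho\,\tau(B)$. ∎

*Proof of Lemma 8.* Under any policy, $h$ increases by at most $1$ per step in conditional expectation. Starting at a minimizer, optional stopping gives $\tau(X)\ge\lambda/2$.

Run the greedy policy from a maximizer. Then $\mathbb E[\lambda-h(s_t)]\le t$, so $\mathbb P(s_t\notin X)\le2t/\lambda$. Take $T=\lfloor\lambda/2\rfloor-1\ge\lambda/4$, and let $\nu$ be the average law of $s_1,\dots,s_T$. Then $\nu(X)\ge1-(T+1)/\lambda\ge1/2$. The law $\nu$ is a mixture of transition distributions, and conditioning on $s_1$ gives $\nu(B)\le\mathrm{occ}_T(B)$. ∎

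*Proof of Lemma 9.* The potential $\sum_s\mu(s)\min\{w(s),2L\}$ is at most $2L$. Each update raises it by more than $L/J$, because $w(s)<L$ implies $w(s)+v(s)<2L$. So there are fewer than $2J$ updates.

Consequently $w\ge0$, $w(s^-)=0$ and $\mathcal Mw\le w+2J$. Optional stopping gives $\tau(B)\ge L/(2J)$.

If $v$ is a barrier, so is $\min\{v,L\}$. Applying the termination condition to this function gives $L\mu(\{v\ge L\}\setminus B)\le L/J$. ∎

### A.2 Lemmas for the lower bound

*Proof of Lemma 10.* Put $m=9\lceil\sqrt n\rceil$, $k=4m$ and $d=4k-1$. We may assume that the variables within each clause are distinct.

**Placing the formula on a grid.** Each variable shares a clause with at most six others. Color the variables with seven colors so that those in a common clause differ. Split the color classes into at most $\sqrt n+7\le m$ groups of size at most $\lceil\sqrt n\rceil$, and give each group its own row.

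Say that two clauses conflict if they use a common group. Each clause conflicts with fewer than $m$ others. We can therefore assign the clauses to $m$ columns so that conflicting clauses get different columns. Each occurrence of a variable now has its own cell $(i,j)\in[m]^2$, where $i$ is the column of the clause and $j$ is the row of the variable.

Put an unknown element of $\mathbb F$ in each cell. For an occupied cell $(i,j)$, define two polynomials.

- $E^{\rm row}_{ij}$ is its entry minus the entry of the first occurrence of the same variable.
- $E^{\rm col}_{ij}$ is the product, over the literals of its clause, of the literal's entry minus the value in $\{0,1\}$ that satisfies the literal.

For empty cells, both polynomials are zero. They have degree at most $3$, and depend only on row $j$ and column $i$ respectively. They have a common zero exactly when the formula is satisfiable, since variables with entries outside $\{0,1\}$ can be assigned arbitrarily.

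**Admissibility.** Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials for $[m]$, and let $Z(t)=\prod_{i=1}^m(t-i)$. For $\bullet\in\{\mathrm{row},\mathrm{col}\}$, set
$$E^\bullet(x,y;u)=\sum_{i,j}\ell_i(x)\ell_j(y)E^\bullet_{ij}(u).$$
Write a polynomial of degree at most $d$ as $G(t)=\sum_{s=0}^3t^{sk}G_s(t)$ with $\deg G_s<k$.

The row curve of $G$ at $y=b$ is admissible if
$$G_3=b^{3k}G_0,\qquad Z(b)G_1(x)=b^kE^{\rm row}(x,b;G_0(1),\dots,G_0(m)).\tag{5}$$
The column curve of $G$ at $x=a$ is admissible if
$$G_3=a^{3k}G_0,\qquad Z(a)G_2(y)=a^{2k}E^{\rm col}(a,y;G_0(1),\dots,G_0(m)).\tag{6}$$

**Part (a).** Let $f$ interpolate a solution on the grid, with degree less than $m$ in each variable. The polynomial $E^{\rm row}(x,y;f(1,y),\dots,f(m,y))$ vanishes on the grid and has $x$-degree less than $m$. It therefore equals $Z(y)f_1(x,y)$ for some polynomial $f_1$. Likewise,
$$E^{\rm col}(x,y;f(x,1),\dots,f(x,m))=Z(x)f_2(x,y).$$
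Both quotients have degree less than $k$ in each variable. Hence every row and column of
$$F=f+(xy)^kf_1+(xy)^{2k}f_2+(xy)^{3k}f$$
is admissible.

**Part (b).** Let $f$ consist of the terms of $F$ in which both exponents are less than $k$. Write $F=\sum_sx^{sk}F_s(x,y)$ with $\deg_xF_s<k$.

The first equation of (5) holds for at least $q/100\ge7k$ values of $b$, and it has degree less than $7k$ in $b$. So $F_3=y^{3k}F_0$ identically. This forces $\deg_yF_0<k$, that is, $F_0=f$.

The second equation of (5) now also has degree less than $7k$ in $b$, so it too holds identically. Evaluating it on the grid shows that $f$ satisfies all the row constraints. The same argument applied to (6) shows that the same $f$ satisfies all the column constraints. ∎

*Proof of Lemma 11.* Normalize so that $\min h=0$ and $\max h=\lambda\ge\lambda_0$, and fix a greedy policy.

Every jump is available at a minimizer of $h$. So for each $(a,b)$ and each label, the average of $h$ over $c$ is at most $1$. In particular $\lambda\le q$.

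Let $X$ be the set of points at which $h\ge\lambda/4$ for at least one label. It has at most $8q/\lambda$ points above each $(a,b)$. Hence $|X|\le8q^3/\lambda\le q^3/(50d)^6$.

**Heavy curves.** Call an admissible curve *heavy* if at least half of its points lie in $X$. If $h(s)\ge3\lambda/4$, the greedy action at $s$ has mean at least $3\lambda/4-1\ge5\lambda/8$. It is therefore not a jump, and its curve is heavy.

Each plane $y=b$ contains at most $32q/\lambda$ heavy row curves. Otherwise, take $\ell=\lfloor32q/\lambda\rfloor+1\le q/(2d)$ of them. Any two share at most $d$ points, so together they cover at least
$$\ell q/2-\ell^2d/2\ge\ell q/4>8q^2/\lambda$$
points of $X$ in that plane, which is impossible. The same bound holds for columns. So there are at most $q^2$ heavy curves in total.

Call a point of a heavy curve *private* if it lies on no other heavy curve of the same kind. All but a fraction $32d/\lambda$ of the points of a heavy curve are private.

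**The graph.** The vertices are the heavy curves. For each heavy curve $\Gamma$ and each private point $p\in\Gamma\cap X$, consider the state with point $p$ and the opposite label. If its greedy action is a heavy curve $\Gamma'$, join $\Gamma$ to $\Gamma'$.

At a given point of a curve, at most one edge is created by that curve. By privacy, at most one is created by a curve of the other kind. So this is a crossing graph over $X$.

**Counting walks.** Run the greedy policy for $T$ steps from a maximizer of $h$. Since $\mathbb E[\lambda-h(s_t)]\le t$, we have $\mathbb P(h(s_t)<3\lambda/4)\le4t/\lambda$. Hence, with probability at least
$$1-4T^2/\lambda-32dT/\lambda\ge1/2,$$
all of $s_0,\dots,s_T$ have $h\ge3\lambda/4$, and every sampled point is private on the curve it was drawn from.

On this event, the greedy curves form a walk of length $T$ in the graph. The walk determines the trajectory, and each such trajectory has probability $q^{-T}$. So there are at least $q^T/2$ walks.

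If the spectral radius were at most $q/2$, there would be at most $q^2(q/2)^T\le q^{T-1}$ walks. This is a contradiction. ∎

*Proof of Lemma 12.*

**Step 1: interpolation.** Let $e=\lfloor q/(50d)^2\rfloor$. Since $X$ is nonempty, $e\ge1$. Since $(e+1)^3>|X|$, some nonzero $Q\in\mathbb F[x,y,z]$ of degree at most $e$ in each variable vanishes on $X$.

Give $x,y,z$ the weights $1,1,d$. Then $Q$ and its derivatives have weighted degree at most $\Delta=(d+2)e$. The restriction of a polynomial to a curve has degree at most its weighted degree. Since $\Delta\le3de$,
$$2\Delta\le q/400,\qquad3d+(4d+2)\Delta\le21d^2e<q/100.\tag{7}$$

The *order* of a point $p$ is the least $i$ with $\partial_z^iQ(p)\ne0$, or $\infty$ if there is none. The order of a curve is the minimum order of its points. A point of a curve is *irregular* if its order exceeds that of the curve. By the degree bound, each curve has at most $\Delta$ irregular points.

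**Step 2: a dense regular subgraph.** Remove each edge whose crossing is irregular for an endpoint, and orient it away from that endpoint. Then repeatedly remove any curve with fewer than $q/100$ distinct remaining crossings, orienting its remaining edges away from it.

Suppose every curve is removed. Then all out-degrees are at most $2\Delta+q/50\le q/32$, and all in-degrees are at most $2q$. The matrix $B$ of the orientation satisfies
$$\|B\|_2\le\sqrt{\|B\|_1\|B\|_\infty}\le q/4.$$
The adjacency matrix $B+B^{\mathrm T}$ then has norm at most $q/2$, contrary to the hypothesis.

Keep one connected component of what remains. From now on, curves and crossings refer to this component. Each curve has at least $q/100$ distinct crossings. So the row curves have at least $q/100$ distinct values of $b$, and the column curves have at least $q/100$ distinct values of $a$.

By connectivity, all curves and crossings have the same order $i_0\ge1$. This order is finite. Otherwise, since $e<q$, the polynomial $Q(a,b,\cdot)$ would be zero for all $a$ and for more than $e$ values of $b$, forcing $Q=0$.

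Replace $Q$ by $\partial_z^{i_0-1}Q$. Now $Q$ vanishes identically on every curve, and $Q_z\ne0$ at every crossing.

**Step 3: derivatives along the surface.** On $\mathbb F[x,y,z,1/Q_z]$, define the derivations
$$\mathcal D_1=\partial_x-\frac{Q_x}{Q_z}\partial_z,\qquad\mathcal D_2=\partial_y-\frac{Q_y}{Q_z}\partial_z.$$
Their commutator kills $x$ and $y$, so it is a multiple of $\partial_z$. It also kills $Q$, so it is zero.

On a row curve, differentiating $Q(x,b,G(x))=0$ gives $G'=-Q_x/Q_z$. Thus $\mathcal D_1$ restricts to $d/dx$ on row curves. Likewise, $\mathcal D_2$ restricts to $d/dy$ on column curves.

Put $z_{ij}=\mathcal D_1^i\mathcal D_2^jz$. With $\mathcal E=Q_z\partial_x-Q_x\partial_z$,
$$\mathcal D_1\Big(\frac N{Q_z^l}\Big)=\frac{Q_z\,\mathcal EN-lN\,\mathcal EQ_z}{Q_z^{l+2}},$$
and similarly for $\mathcal D_2$. By induction, $z_{ij}=N_{ij}/Q_z^{2(i+j)}$, where $N_{ij}$ has weighted degree at most $d+2(i+j)\Delta$. By (7), we obtain:

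> (∗) If $i+j\le2d+1$ and $z_{ij}$ vanishes at every crossing, then it vanishes identically on every curve.

Since $\deg G\le d$, the function $z_{d+1,0}$ vanishes on row curves, and hence at all crossings. By (∗), it vanishes on column curves. Differentiating along them shows that $z_{d+1,j}$ vanishes on column curves for all $j$. By (∗) again, $z_{d+1,j}$ vanishes on row curves for $j\le d$.

Symmetrically, $z_{i,d+1}$ vanishes on column curves for $i\le d$.

**Step 4: the Taylor polynomial is constant.** In new variables $\xi,\zeta$, define
$$\Phi=\sum_{0\le i,j\le d}z_{ij}\,\frac{(\xi-x)^i(\zeta-y)^j}{i!\,j!}.$$
The sum telescopes under $\mathcal D_1$:
$$\mathcal D_1\Phi=\sum_{j\le d}z_{d+1,j}\frac{(\xi-x)^d(\zeta-y)^j}{d!\,j!}.$$
By Step 3, this vanishes on row curves.

So each coefficient of $\Phi$, restricted to a row curve, is a rational function with zero derivative. Its numerator and denominator have degree at most $3d+4d\Delta<q$. In characteristic $q$, such a function is constant. The same argument applies to column curves.

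By connectivity, $\Phi$ evaluates to the same low-degree polynomial $F(\xi,\zeta)$ at all crossings. At a crossing $(a,b,c)$ of the row curve of $G$, Taylor's formula gives
$$F(\xi,b)=\sum_{i\le d}G^{(i)}(a)\frac{(\xi-a)^i}{i!}=G(\xi).$$
Hence every row curve of the component is a row of $F$, and similarly for columns. Step 2 provides at least $q/100$ of each. ∎
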